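# On the Price of Depth in Unsupervised Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked pre-training of transformers has been analyzed through norm-based bounds whose complexity factor is exponential in the depth $L$. Whether this dependence is the right one has remained open. We settle the question for the residual transformer class of Deng, Hong, Zhou and Mahdavi (2024). If one block can enlarge a token by a factor $a$, the width-independent sample complexity of realizable masked pre-training is $a^{(\chi+o(1))L^2}$. Here $\chi=1$ if every patch can enter the reconstruction loss, and $\chi=2$ otherwise. Empirical risk minimization attains the upper bound. The lower bound holds for every algorithm and extends to downstream classification. Consequently, no valid bound that decays as $1/N$ in the sample size has a complexity factor $e^{O(L)}$. We also locate the residual scale at which polynomially many samples suffice: worst-case token growth through the whole network must be $O(\sqrt{\log L})$.

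## 1 Introduction

A masked autoencoder (MAE) learns a representation by reconstructing hidden patches, after which a small head is fitted on labeled data (He et al., 2022). The appeal of this procedure is that unlabeled data pay for the encoder. A theory of pre-training should therefore say how much unlabeled data is needed.

Deng et al. (2024) study this question for $L$ residual softmax blocks, without normalization, whose weights have bounded spectral and $(2,1)$ norms. Under realizability, their Lemma 3 bounds the pre-training risk by

$$
O\Big(s_L^2\,\|\tilde Z_{[N]}\|^2\sum_l\frac{\rho_l}{N}+\frac{\ln(1/\nu)}{N}\Big). \tag{1}
$$

Here $\tilde Z_{[N]}$ stacks the $N$ masked inputs, and $s_L^2\sum_l\rho_l=e^{O(L)}$ up to logarithms of the widths. They interpret this as a fast rate and transfer it to classification.

However, $\|\tilde Z_{[N]}\|^2/N$ converges to $\|\mathbb E\tilde Z^\top\tilde Z\|$, so (1) does not tend to zero. The natural improvement is to replace the stacked norm by the norm of one sample, as Edelman et al. (2022) do for normalized transformers. We show that this is impossible, and we find the depth factor that a decaying bound must have.

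The obstruction combines two effects. Residual connections let some tokens grow to size $a^l$ by layer $l$. A small token that attends to two large opposite tokens is then amplified by about $a^{2l}$. These gains multiply to about $a^{L^2}$.

**Contributions.**

- (Upper bound) Empirical risk minimization has risk $\tilde O(a^{\chi L^2+O(L)}/N)$, with no dependence on the token dimension or hidden width (Theorem 1). If every patch can be a target, the cost is only the first power of the gain, although norm-based arguments usually give its square.
- (Lower bound) Both values of $\chi$ are optimal for every algorithm and every mask law in our framework. The lower bound also holds for downstream classification without domain or task heterogeneity (Theorem 2).
- (Applications) We determine the leading constant in the logarithm of the sample complexity and the threshold for polynomial sample complexity. We also disprove the covering estimate from which (1) was derived (Section 5).

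## 2 Additional Related Works

**Generalization of transformers.** Edelman et al. (2022) and Trauger and Tewari (2024) obtain norm-based factors $e^{O(L)}$ when tokens are normalized in every block. Li et al. (2026) derive fast rates. Sakai and Imaizumi (2026) trade the depth factor against polynomial dependence on the width. Yang et al. (2026) give tight bounds in terms of the parameter count. For feedforward networks, Bartlett et al. (2017) and Golowich et al. (2018) prove lower bounds involving the product of spectral norms, which is $e^{O(L)}$ here. We know of no earlier statistical lower bound for this class that is superexponential in depth.

**Sensitivity of attention.** Kim et al. (2021) observed that a token at the origin, attending to tokens of size $r$, produces a Jacobian of order $r^2$; see also Castin et al. (2024). Geshkovski et al. (2023) study exponentially growing tokens under residual attention. Our amplifier builds on both observations. Gu et al. (2026) bound backpropagated gradients by $e^{O(L^2)}$ for such architectures, and our stability estimate is of that type. These works concern dynamics and sensitivity. They do not determine sample complexity, which depends also on the loss.

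**Covering techniques.** We use Maurey sampling and layerwise composition as in Bartlett et al. (2017), the perceptron cover of Zhang (2002), and classical hyperbolic-cross truncation. Zhang and Wang (2022) obtain width-independent covers from $\ell_p$ coefficients with $p<1$, an idea we also use.

## 3 A Formal Framework

**The model.** We use the class of Deng et al. (2024), with $\sigma$ the ReLU. A block maps $X\in\mathbb R^{K\times d}$ to $X'$, where

$$
Y=X+\alpha_1\,\mathrm{softmax}\Big(\frac{XW_K(XW_Q)^\top}{\sqrt{d_K}}\Big)XW_V,\qquad
X'=Y+\alpha_2\,\sigma(YW_{\rm FC1})W_{\rm FC2}.
$$

The softmax acts on rows, and the hidden width is $m$. An encoder $h\in\mathcal H$ composes $L\ge2$ blocks. A decoder is $g(X)=XW_{\rm dec}$, and a head is $f(X)=\mathbf 1^\top X\theta$ with $\|\theta\|\le1$. Every weight matrix has spectral norm at most $W$ and $(2,1)$ norm, the sum of its column norms, at most $B$. We assume $K\ge4$ and $B\ge2W>0$.

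Write $\alpha_i=\alpha\bar\alpha_i$, with $\bar\alpha_i>0$ fixed and residual scale $\alpha\in(0,1]$. The positive constants $c,C$ may change between occurrences. They depend only on $K,d_K,W,B,\bar\alpha_1,\bar\alpha_2$, and never on $L,\alpha,d,m$ or the sample sizes.

**Unsupervised pre-training.** Draw $Z\sim\mathcal D$ in $\mathbb R^{K\times d}$ and, independently, a mask $M\sim\mu$. The law $\mu$ is any fixed law on $k$-subsets of $[K]$, where $2\le k\le K-1$. The input $\tilde Z$ is formed by zeroing the rows in $M$ and adding a fixed positional matrix $P$. Without $P$, all masked rows would receive the same prediction. Rows of $Z$, $P$ and $\tilde Z$ have norm at most one.

The loss is

$$
\sum_{r\in\mathcal I}\|g(h(\tilde Z))_r-Z_r\|^2,
$$

with $\mathcal I=[K]$ for the *full loss* and $\mathcal I=M$ for the *masked loss*. Deng et al. use the first and mention the second as a minor variant. We keep their assumption.

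**Assumption 1 (Realizability).** Some pair $(g^*,h^*)$ in the class has zero expected loss.

The excess risk $\mathcal E_{\mathcal U}$ is then the expected loss. A *learner* knows $\mu$ and $P$, sees $N$ raw samples, may randomize, and outputs any predictor. Let $N^*(\varepsilon)$ be the least $N\ge1$ such that, for all $d,m,P$, some learner has $\mathbb E\,\mathcal E_{\mathcal U}\le\varepsilon$ on every realizable $\mathcal D$.

**Supervised fine-tuning.** The learner also receives $n$ inputs with binary labels. We give these inputs the law of $\tilde Z$, so the total variation term of Deng et al. vanishes. The excess risk $\mathcal E_{\mathcal T}$ uses the ramp loss $\phi(t,y)=\min\{1,(1-yt)_+\}$.

## 4 On the Minimax Risk of Masked Pre-training

Two quantities govern the risk.

**Definition 1 (Attention gain).** Set $u=\alpha_1W$, $v=\alpha_2W^2$ and $a=(1+u)(1+v)$. For real $t$, let

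$$
\Lambda(t)=\prod_{l\in\mathbb Z,\ 0\le l<t}\big(1+\alpha a^{2l}\big).
$$

A block enlarges the largest row norm by at most $a$. For fixed $\alpha$, we have $\Lambda(L)=a^{L^2+O(L)}$.

**Definition 2 (Reconstruction exponent).** Set $\chi=1$ if every row belongs to $\mathcal I$ with positive probability, and $\chi=2$ otherwise.

The full loss always has $\chi=1$. The masked loss has $\chi=1$ for uniformly random masks and $\chi=2$ for a fixed mask.

**Theorem 1 (Upper bound).** *Suppose Assumption 1 holds, and draw $N\ge3$ independent pairs $(Z,M)$. For all $d,m$, with probability at least $1-\nu$, every empirical risk minimizer satisfies*

$$
\mathcal E_{\mathcal U}(\hat g,\hat h)\le C(L\ln N)^C\,\frac{\Lambda(L+C/\alpha)^{\chi}\,\ln(2/\nu)}{N}.
$$

The proof is in Appendix B. When $\chi=1$, realizability places every patch in an ellipsoid determined by the true decoder. Its $j$th semiaxis decays like $1/j$. On such inputs, covering a layer to accuracy $\delta$ costs about $1/\delta$ instead of $1/\delta^2$. The accuracy needed is about $1/\Lambda(L)$.

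**Theorem 2 (Lower bound).** *There are $c,C>0$ with the following property. Let the integer $D\ge2$ satisfy the applicable condition.*

- *For $\chi=1$: $D=Q^q$ for integers $Q\ge2$ and $q\ge1$, with*
$$
q^3Q^{q+6}\le c\alpha^2\Lambda(L-Cq^2/\alpha),\qquad d\ge2q+9,\qquad m\ge qQ^2D.
$$
- *For $\chi=2$:*
$$
\sqrt D\le c\alpha^2\Lambda(L-C/\alpha),\qquad d\ge D+7,\qquad m\ge4.
$$

*Then there are a matrix $P$ and a family of tasks such that, in each task, one encoder attains both zero reconstruction risk and zero downstream risk. Over this family, every learner has*

$$
\sup\mathbb E\,\mathcal E_{\mathcal U}\ge c\min\Big\{1,\frac DN\Big\},\qquad
\sup\mathbb E\,\mathcal E_{\mathcal T}\ge c\min\Big\{1,\frac D{N+n}\Big\}.
$$

The proof is in Appendix C. The first inequality shows that the rate $1/N$ is optimal. The second covers linear probing and end-to-end fine-tuning alike. Since the two stages share an optimal encoder, task heterogeneity does not account for this error.

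## 5 The Price of Depth

Fix $0<\varepsilon<c$, with $c$ from Theorem 2, and write $N^*=N^*(\varepsilon)$. Implied constants may now depend on $\varepsilon$. Appendix D proves the following consequences.

### 5.1 Sample complexity

**Corollary 1.** *Uniformly over $\alpha\in[1/L,1]$,*

$$
\ln N^*=\chi L^2\ln a+O\big(L(\alpha L)^{2/3}+L\ln(2/\alpha)\big).
$$

*In particular, $N^*=a^{(\chi+o(1))L^2}$ whenever $\alpha L/\ln L\to\infty$.*

A constant residual scale costs $e^{\Theta(L^2)}$ samples, and the scale $L^{-1/2}$ costs $e^{\Theta(L^{3/2})}$. The two losses have the same leading exponent exactly when every patch can be masked. Otherwise the masked loss doubles the exponent. This is a comparison of worst cases: the masked loss makes more distributions realizable.

The hard instances have $m$ or $d$ of order $D^{1+o(1)}$. Large widths are needed, because parameter counting gives a bound polynomial in $d,m,L$. Equivalently, at constant scale, depth $O(\sqrt{\ln m})$ already forces $m^{1-o(1)}$ samples despite constant norm bounds.

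### 5.2 The critical residual scale

**Corollary 2.** *For any sequence $\alpha=\alpha(L)\in(0,1]$,*

$$
N^*=L^{O(1)}\quad\Longleftrightarrow\quad L\ln a\le\tfrac12\ln\ln L+O(1).
$$

The critical scale is thus of order $(\ln\ln L)/L$. By comparison, the factor in (1) stays polynomial up to scale $(\ln L)/L$.

### 5.3 Covering numbers

Let $\mathcal N(\epsilon)$ be the spectral-norm covering number of the stacked outputs of $\mathcal H$ on $N$ inputs.

**Corollary 3.** *Let $\alpha=1$, $d=11$ and $L$ be large. There are $N=e^{\Theta(L^2)}$ inputs with rows of norm at most one such that, for $m=N^3$,*

$$
\ln\mathcal N(\sqrt N/4)\ge N/8.
$$

Appendix D of Deng et al. derives (1) from the estimate $\ln\mathcal N(\epsilon)=O(s_L^2\|X_{[N]}\|^2\sum_l\rho_l/\epsilon^2)$. On these inputs its right side is $e^{O(L)}$, so that estimate is false. The step that fails is their contraction proposition, which keeps the attention matrix fixed while the input changes.

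## 6 Conclusion

For unnormalized residual transformers, the logarithm of the sample complexity of masked pre-training is quadratic in depth. Its leading constant is set by the growth of one block and by which patches are reconstructed. These results are worst-case and do not apply to normalized architectures. For the downstream risk we prove only a lower bound; a matching upper bound would also require control of representation transferability.

---

# Appendix

**Organization.** Appendix A collects elementary facts. Appendices B and C prove Theorems 1 and 2. Appendix D proves the corollaries.

From now on we divide all weight matrices by $W$, and set $b=B/W\ge2$ and $\tau=W^2/\sqrt{d_K}$. The two sublayers of a block become

$$
X\mapsto X+u\,\mathrm{softmax}(\tau XAX^\top)XV,\qquad X\mapsto X+v\,\sigma(XF)G,
$$

with $A=W_KW_Q^\top$. The decoder is $W_{\rm dec}=WU$. Each of $W_K,W_Q,V,F,G,U$ has spectral norm at most $1$ and $(2,1)$ norm at most $b$. Its nuclear and Frobenius norms are therefore at most $b$ as well.

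## A Basic Inequalities

**Proposition 1 (Softmax).** *We have $\|\mathrm{softmax}(s)-\mathrm{softmax}(s')\|_1\le2\|s-s'\|_\infty$. For $\xi\in\mathbb R^K$, the function*

$$
\bar\xi(t)=\frac{\sum_j\xi_je^{t\xi_j}}{\sum_je^{t\xi_j}}
$$

*is nondecreasing, and $\bar\xi(t)\ge\max_j\xi_j-(\ln K)/t$ for $t>0$.*

*Proof.* At weights $\pi$, the derivative of softmax in direction $\eta$ has entries $\pi_j(\eta_j-\langle\pi,\eta\rangle)$, which gives the first claim. The derivative of $\bar\xi$ is a variance. Finally, the Shannon entropy of the weights equals $\ln\sum_je^{t\xi_j}-t\bar\xi(t)$ and is at most $\ln K$. ∎

**Proposition 2 (Sampling).** *Let $\bar Y$ average $J$ independent copies of a Hilbert-space vector $Y$ with $\|Y\|\le r$. With probability at least $1-\eta$,*

$$
\|\bar Y-\mathbb EY\|\le r\big(1+\sqrt{2\ln(1/\eta)}\big)/\sqrt J.
$$

*Proof.* The expected deviation is at most $r/\sqrt J$. Apply McDiarmid's inequality with differences $2r/J$. ∎

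**Proposition 3 (Gain).** *For $t\ge1$,*

$$
\ln\Lambda(t)=t^2\ln a+O(t\ln(2/\alpha)),\qquad \ln\Lambda(t)\le Ca^{2t}.
$$

*For each constant $C_1$ there is a constant $C_2$ with $\prod_{l<L}(1+C_1\alpha a^{2l})\le\Lambda(L+C_2/\alpha)$.*

*Proof.* Note that $c\alpha\le\ln a\le C\alpha$. The first estimate follows from $\alpha a^{2l}\le1+\alpha a^{2l}\le2a^{2l}$. The second follows from $\ln(1+x)\le x$ and a geometric sum. For the last, shift $l$ by an integer $s\le C_2/\alpha$ with $a^{2s}\ge C_1$. ∎

## B Proof of the Upper Bound

**Roadmap.** We cover single maps in a weak norm, then rotate each network so that this norm controls everything the network reads. We compose the covers and finish by double sampling.

Let $\Delta=\mathrm{diag}(1,2,\dots,d)$. For row vectors, define $\|x\|_+=\|x\Delta\|$ and $\|x\|_-=\|x\Delta^{-1}\|$. Let $\Pi_j$ project onto the first $\min\{2^j,d\}$ coordinates, with $\Pi_{-1}=0$. For $j\ge-1$,

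$$
\|x(I-\Pi_j)\|\le2^{-j}\|x\|_+,\qquad\|x(I-\Pi_j)\|_-\le2^{-j}\|x\|. \tag{2}
$$

### B.1 Covering single maps

Fix inputs with $n_0$ rows in total. Partition a class of maps so that two maps in the same cell differ by at most $\delta$ in $\|\cdot\|_-$ on every output row. The *$\delta$-entropy* is the logarithm of the least possible number of cells. Any list of approximants with error $\delta/2$ gives such a partition.

**Lemma 1.** *Let $0<\delta\le1\le\rho$, and let $\lesssim$ hide a factor $C\ln^C(2+n_0\rho/\delta)$.*

*(a) If the inputs satisfy $\|x\|_+\le\rho$, the maps $x\mapsto xT$ with $\|T\|\le1$ have entropy $\lesssim\rho/\delta$.*

*(b) On the same inputs, the maps $x\mapsto\sigma(xF)G$ with $\|F\|_{2,1}\le b$ and $\|G\|_{\rm F}\le b$ have entropy $\lesssim\rho/\delta$.*

*(c) If the inputs only satisfy $\|x\|\le1$, the maps in (a) have entropy $\lesssim\delta^{-2}$.*

*Proof.* (a) Put $T'=\sum_{j=0}^s(\Pi_j-\Pi_{j-1})T\Pi_{s-j}$. By (2),

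$$
\|x(T-T')\|_-\le\sum_{j=0}^s2^{1-j}\rho\,2^{j-s}+2^{-s}\rho=(2s+3)2^{-s}\rho.
$$

This is at most $\delta/4$ for some $s$ with $2^s\lesssim\rho/\delta$. The matrix $T'$ is supported on at most $(s+1)2^s$ fixed entries, each in $[-1,1]$. Round them to a grid of mesh polynomially small in $\delta/(\rho2^s)$.

(b) Write the map as $\sum_i\lambda_i\varphi_i(x)$. Here $\varphi_i(x)=\sigma(\langle w_i,x\rangle)g_i$ with $w_i,g_i$ unit vectors, and $\lambda_i=\|F_{:,i}\|\,\|G_{i,:}\|$ is sorted in decreasing order. Hölder's inequality gives $\sum_i\lambda_i^{2/3}\le b^{4/3}$. Hence

$$
\lambda_i\le b^2i^{-3/2},\qquad\sum_{i>J}\lambda_i\le2b^2J^{-1/2}.
$$

Let $\varphi_i^j(x)=\sigma(\langle w_i\Pi_j,x\rangle)g_i\Pi_j$ and $\psi_i^j=\varphi_i^j-\varphi_i^{j-1}$. By (2), on the inputs,

$$
\|\varphi_i-\varphi_i^j\|_-\le2^{1-j}\rho,\qquad\|\psi_i^j\|_-\le6\cdot2^{-j}\rho.
$$

For each $0\le j\le s$, set $J=2^{s-j}$ and approximate $\sum_i\lambda_i\psi_i^j$ as follows. Keep the first $J$ terms. Replace the tail by its total weight times the average of $J$ functions $\psi_i^j$, sampled with probabilities proportional to $\lambda_i$.

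By Proposition 2 with $\eta=1/(2n_0)$ and a union bound, some outcome has error at most $C\rho2^{-s}\sqrt{\ln(2n_0)}$ on all inputs. Summing over the levels and adding the truncation error gives $C(s+1)\rho2^{-s}\sqrt{\ln(2n_0)}$. This is at most $\delta/4$ for some $s$ with $2^s\lesssim\rho/\delta$.

Level $j$ uses at most $2J$ terms. Each is specified by a coefficient in $[0,2b^2]$ and two vectors in the unit ball of $\mathbb R^{2^j}$. There are at most $6(s+1)2^s$ real parameters in total, and the approximant is $C\rho$-Lipschitz in each. Round them toward zero as in (a).

(c) Let $J=\lceil4/\delta\rceil$ and $H=\sum_{j\le J}1/j$. Dropping output coordinates beyond $J$ costs at most $\delta/4$. For each column $w_j$ of $T$ with $j\le J$, set $\eta_j^2=j\delta^2/(16H)$ and start from $\hat w_j=0$.

While some input has $|\langle w_j-\hat w_j,x\rangle|>\eta_j$, add $\pm\eta_jx$ to $\hat w_j$, using the sign of that inner product. Each update lowers $\|w_j-\hat w_j\|^2$ by at least $\eta_j^2$, so there are at most $\eta_j^{-2}$ updates. The remaining error is at most $(\sum_j\eta_j^2/j^2)^{1/2}=\delta/4$. The logarithm of the number of update sequences is at most $16H^2\delta^{-2}\ln(2n_0+1)$. ∎

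### B.2 Coordinates adapted to a network

Put $R=a^L$ and $\omega=(6L+2)b+K$. Let $WU^*$ be the true decoder. Almost surely, $Z$ has zero loss under every mask in the support of $\mu$, and we consider only such $Z$. Every row that can enter the loss then has the form

$$
Z_r=\zeta U^*,\qquad\|\zeta\|\le WR. \tag{3}
$$

Let $E$ stack $U^*$ above $P$. Its nuclear norm is at most $b+K$. If $\chi=1$, every input row equals $\zeta E$ for some $\|\zeta\|\le WR+1$.

Given a network, concatenate horizontally $E^\top$, its matrix $U$, and the matrices $W_K,W_Q,V,F,V^\top,G^\top$ of all its blocks. The result has nuclear norm at most $\omega$, so its $j$th singular value is at most $\omega/j$. Let $O$ be its orthogonal matrix of left singular vectors. Then

$$
\|\Delta O^\top T\|\le\omega\quad\text{for every matrix }T\text{ in the list}. \tag{4}
$$

Change coordinates by $x\mapsto xO$. This replaces $W_K,W_Q,F,U$ by their left products with $O^\top$, $V$ by $O^\top VO$, and $G$ by $GO$. The decoded output is unchanged. The network now consists of the *entry map* $x\mapsto xO$, followed by sublayers satisfying

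$$
\|A\|,\|V\|,\|F\|,\|G\|\le1,\qquad
\|A\Delta\|,\|V\Delta\|,\|G\Delta\|\le\omega,\qquad
\|F\|_{2,1},\|G\|_{\rm F}\le b. \tag{5}
$$

Call any sublayer satisfying (5) *regular*. Suppose its input rows have norm at most $r$. A regular attention sublayer adds at most $ur$ to their norms and at most $\omega ur$ to their $\|\cdot\|_+$ norms. A regular feedforward sublayer does the same with $v$ in place of $u$.

By telescoping, any $L$ blocks of regular sublayers, started from rows with $\|x\|\le1$ and $\|x\|_+\le\rho_0$, keep

$$
\|x\|\le R,\qquad\|x\|_+\le\rho:=\rho_0+\omega R. \tag{6}
$$

For the given rotated network, define the seminorm $|x|=\max_T\|xT\|$, where $T$ ranges over $U$ and all of its matrices $W_K,W_Q,V,F$. Extend it to sequences by maximizing over rows. By (4),

$$
|x|\le\min\{\|x\|,\ \omega\|x\|_-\}. \tag{7}
$$

**Lemma 2 (Stability).** *On sequences with row norms at most $r$, the attention sublayers of this network are $(1+u)(1+4u\tau r^2)$-Lipschitz in $|\cdot|$. Its feedforward sublayers are $(1+v)$-Lipschitz.*

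*Proof.* Suppose $|X-X'|\le\eta$. The values differ by at most $\eta$ in Euclidean norm, and the scores by at most $2\tau r\eta$. By Proposition 1, the attention increments differ by at most $u(1+4\tau r^2)\eta$ in Euclidean norm. The feedforward increments differ by at most $v\eta$. Apply (7). ∎

The product of all these constants is at most

$$
\Gamma=\prod_{l<L}a(1+4u\tau a^{2l}).
$$

### B.3 Covering the reconstruction error

Let $e(Z,M)$ denote the square root of a network's loss.

**Lemma 3.** *Let $0<\epsilon\le1$. On any $2N$ pairs $(Z,M)$, the functions $e$ have a uniform $\epsilon/2$-cover of logarithmic size at most*

$$
H(\epsilon)=C\big(L\ln(N/\epsilon)\big)^CR^3\Gamma^\chi\epsilon^{-2}.
$$

*Proof.* Set $\delta=c\epsilon/(L\omega\Gamma)$. Since $\ln\Gamma=O(L^2)$, all logarithms hidden below fit into $C(L\ln(N/\epsilon))^C$.

**I: The entry map.** If $\chi=1$, (4) gives $\|xO\|_+\le\rho_0:=\omega(WR+1)$ for every input row and every network. Fix one network's rotation $O_0$. Since $xO=(xO_0)(O_0^\top O)$, Lemma 1(a) gives entropy $\lesssim\rho_0/\delta$.

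If $\chi=2$, keep only the first $\rho_0:=\lceil1/\delta\rceil$ coordinates of $xO$. This costs at most $\delta$ in $\|\cdot\|_-$ and leaves $\|\cdot\|_+$ norm at most $\rho_0$. By Lemma 1(c), the truncated maps have entropy $\lesssim\delta^{-2}$.

In either case, choose one member of each cell as its representative. The entry error is at most $2\delta$, and (6) holds with $\rho\le C\omega R\delta^{1-\chi}$.

**II: One sublayer.** Fix inputs satisfying (6). By Lemma 1(b), regular feedforward sublayers have $\delta$-entropy $\lesssim\rho/\delta$.

For attention, apply Lemma 1(a) to $x\mapsto xV$ at scale $c\delta$, and to $x\mapsto xA\Delta/\omega$ at scale $c\delta/(\omega R^2)$. Within a joint cell,

$$
\|x(A-A')\|=\omega\,\|x(A-A')\Delta/\omega\|_-\le c\delta/R^2.
$$

The scores therefore differ by at most $c\tau\delta/R$. By Proposition 1, the outputs differ in $\|\cdot\|_-$ by at most $uc(1+2\tau)\delta\le\delta$. Thus each type of sublayer has entropy $\lesssim\omega^2R^3\delta^{-\chi}$.

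**III: Composition.** Replace the entry map by its representative. Then replace each sublayer in turn by a fixed regular representative of its cell, using the partition for the current approximate states. These states satisfy (6). After $l$ blocks their row norms are at most $a^l$, as are those of the true states.

At each step, compare the true sublayer on the two states using Lemma 2. Then compare the true sublayer with its representative on the approximate state using (7). The final states satisfy

$$
|X-\hat X|\le(2L+2)\,\omega\Gamma\delta.
$$

For $c$ small, decoding $\hat X$ instead of $X$ changes $e$ by at most $\epsilon/4$. The logarithm of the number of possible $\hat X$ is

$$
\lesssim L\omega^2R^3\delta^{-\chi}\le CL^7R^3\Gamma^\chi\epsilon^{-2}.
$$

**IV: The decoder.** Take $J=\lceil C\omega R/\epsilon\rceil$. By (4), zeroing the rows of $U$ beyond the $J$th changes each predicted row by at most $W\omega R/J$.

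Let $\mathcal S$ be the span of the top $J$ right singular vectors of $U^*$, or all of $\mathbb R^d$ if $J\ge d$. By (3), projecting a target onto $\mathcal S$ changes it by at most $WRb/J$. Together, these operations change $e$ by at most $\epsilon/8$.

The sum of $\mathcal S$ and the row space of the truncated $U$ has dimension at most $2J$. Embed it isometrically in $\mathbb R^{2J}$, extending one fixed embedding of $\mathcal S$. Distances are preserved, the targets are now fixed, and $U$ is described by at most $2J^2$ entries in $[-1,1]$. Rounding these entries with a further error $\epsilon/8$ adds $\lesssim J^2$ to the logarithmic size. ∎

### B.4 Proof of Theorem 1

We use the classical double-sampling argument (see Anthony and Bartlett, 1999). Fix $\epsilon\le1$ and $t\ge8/N$. Suppose some $e$ vanishes on the sample although $\Pr(e>\epsilon)>t$. By Chebyshev's inequality, with probability at least $1/2$, an independent second sample has at least $tN/2$ points with $e>\epsilon$.

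In that case some element of the cover in Lemma 3 is at most $\epsilon/2$ on the first sample and exceeds $\epsilon/2$ at those points. Swap the paired points of the two samples independently at random. For each cover element, this event has probability at most $2^{-tN/2}$. The original event therefore has probability at most $2\exp(H(\epsilon))\,2^{-tN/2}$.

Take a union bound over $\epsilon_j=2^{-j}$ for $0\le j\le\lceil\log_2N\rceil$. With probability at least $1-\nu$, every empirical minimizer satisfies

$$
\Pr(e>\epsilon_j)\le C\big(H(\epsilon_j)+\ln(2N/\nu)\big)/N\quad\text{for all these }j.
$$

Since $e^2\le CR^2$,

$$
\mathbb Ee^2\le N^{-2}+\sum_{j\ge1}4\epsilon_j^2\Pr(e>\epsilon_j)+CR^2\Pr(e>1)
\le C(L\ln N)^C\,\frac{R^5\Gamma^\chi\ln(2/\nu)}N.
$$

Finally, $R^5\Gamma\le\prod_{l<L}(1+C\alpha a^{2l})$. Proposition 3 completes the proof. ∎

## C Proof of the Lower Bound

**Roadmap.** Each sample has one of $D$ indices, and index $i$ has an unknown sign $y_i$. The encoder computes a tiny multiple of $y_i$, places it between two large opposite tokens, and amplifies it until the decoder reconstructs it exactly. We analyze the amplifier first. All unspecified weights are zero.

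### C.1 The amplifier

Let $W_K=W_Q$ have the single nonzero column $(\mathbf e_1-\mathbf e_2)/\sqrt2$. Let $V,F,G$ act as the identity on the first two coordinates. These weights are admissible because $b\ge2$.

Suppose coordinates 1 and 2 are nonnegative in every row. The block preserves this property and changes no other coordinate. With $\xi_r=X_{r1}-X_{r2}$ and $\tau'=\tau/2$, it acts by

$$
\xi_r\longmapsto(1+v)\big(\xi_r+u\,\bar\xi(\tau'\xi_r)\big). \tag{8}
$$

Consider configurations

$$
\xi=(p,-p,yzp,-yzp,0,\dots,0),\qquad y=\pm1,\quad p>0,\quad0\le z\le1.
$$

Here $\bar\xi$ is odd and nondecreasing, so (8) preserves this form. Write $(p_l,z_l)$ for the parameters after $l$ blocks. They do not depend on $y$.

**Lemma 4 (Amplification).** *If $p_0=1/2$, then $p_l\ge ca^l$ for all $l$. If also $z_0\Lambda(t)\ge1$ for an integer $t\ge0$, then $z_T\ge1/4$ for every $T\ge t+C/\alpha$.*

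*Proof.* **Growth of the large tokens.** Put $\eta_l=1-\bar\xi(\tau'p_l)/p_l\in[0,1]$. By (8), $p_l\ge(1+v)^l/2$. Proposition 1 gives $\eta_l\le(\ln K)/(\tau'p_l^2)$, so $\sum_l\eta_l\le C/\alpha$. Using $1+u(1-\eta)\ge(1+u)^{1-\eta}$, we get

$$
p_l\ge\tfrac12a^l(1+u)^{-C/\alpha}\ge ca^l.
$$

**Gain in one block.** Put $x=\tau'z_lp_l^2$. Then

$$
\frac{\bar\xi(\tau'z_lp_l)}{p_l}
=\frac{2\sinh x+2z_l\sinh(z_lx)}{2\cosh x+2\cosh(z_lx)+K-4}\ge\frac2K\tanh x.
$$

This is at least $cx$ when $x\le2\ln K$. When $x\ge2\ln K$, Proposition 1 bounds the left side below by $1/2$. Consequently, with $\kappa_l=c_1a^{2l}$ for a constant $c_1>0$,

$$
z_{l+1}\ge\frac{z_l+u\min\{\kappa_lz_l,1/2\}}{1+u}. \tag{9}
$$

**Multiplying the gains.** Choose $l_0\le C/\alpha$ with $c_1a^{l_0}\ge1+\alpha(1+u)/u$. Since $z_{l_0}\ge(1+u)^{-l_0}z_0$, we have $\kappa_{l_0}z_{l_0}\ge z_0$. For $l\ge l_0$, we also have $\kappa_l\ge1$ and

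$$
\frac{1+u\kappa_l}{1+u}\ge1+\alpha a^{2(l-l_0)}. \tag{10}
$$

Define $w_l$ by equality in (9), starting from $w_{l_0}=\min\{z_{l_0},1/2\}$. The recursion is monotone, so $z_l\ge w_l$. Moreover, $w_l$ is nondecreasing and at most $1/2$.

Suppose $\kappa_lw_l<1/2$ at $l=l_0+t$. Then the same holds at every earlier $l\ge l_0$, and (10) gives

$$
\kappa_{l_0+t}w_{l_0+t}\ge\min\{z_0,1/2\}\,\Lambda(t)\ge1/2,
$$

a contradiction. From step $l_0+t$ onward, therefore, $1/2-w_l$ is divided by $1+u$ in each block. After at most $C/\alpha$ further blocks, $w_l\ge1/4$. ∎

### C.2 The tasks

Some pair of rows is jointly masked with probability at least $K^{-2}$. Relabel these as rows 3 and 4. Set $P_r=\mathbf e_r/2$ for $r\le4$, and $P_r=0$ otherwise.

Fix $y\in\{\pm1\}^D$. In the raw sample with index $i$, column 7 is

$$
(1/2,\,-1/2,\,y_i/8,\,-y_i/8,\,0,\dots,0)^\top. \tag{11}
$$

The encoder will never read this column. The index is stored in a further set $I$ of coordinates.

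- If $\chi=1$, identify the indices with $\{0,\dots,Q-1\}^q$ and put $S=qQ^2$. Every row holds $\iota(i)=(1,i)/(2\sqrt S)$ in $I$. Reserve a second set $I'$ of $q+1$ coordinates.
- If $\chi=2$, one row never enters the loss, and so is never masked. This row holds half of the $i$th basis vector in $I$, where $|I|=D$.

All other entries are zero. Every raw or masked row has norm at most $\sqrt3/2$. The masked input always reveals $i$, and its downstream label is $y_i$.

**Lemma 5 (Exact realization).** *Under the conditions of Theorem 2, for every $y$ there are $h,g,f$ in the class with zero reconstruction loss and $f(h(\tilde Z))=y_i$, for every index $i$ and every mask in the support of $\mu$.*

*Proof.* **I: Looking up the sign.** We first write $\gamma y_i$ into coordinate 5 of every row, with $\gamma>0$ independent of $i$, $y$ and the mask.

If $\chi=2$, use one uniform attention sublayer. Let column 5 of $V$ equal $y/\sqrt D$ on $I$. This gives $\gamma=u/(2K\sqrt D)$.

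If $\chi=1$, use uniform attention with $V$ copying $I$ to $I'$ with factor $1/(q+1)$. Each such block adds

$$
\frac{u(K-k)}{K(q+1)}\,\iota(i)
$$

to every row. After $O(q^2/\alpha)$ blocks, every row holds $\beta\iota(i)$ in $I'$, where $\beta\ge(q+1)\max\{1,1/W\}$ is a fixed number.

Write $\mathrm{cas}=\cos+\sin$. The functions $i\mapsto\mathrm{cas}(2\pi\langle w,i\rangle/Q)$, for $w\in\{0,\dots,Q-1\}^q$, form an orthonormal basis under the uniform measure. Hence

$$
y_i=\sum_w\hat y_w\,\mathrm{cas}(2\pi\langle w,i\rangle/Q),\qquad\sum_w\hat y_w^2=1.
$$

The integer $\langle w,i\rangle$ lies in $\{0,\dots,S-1\}$. Any function $\varphi$ on this set satisfies

$$
\varphi(t)=\sum_{j=0}^{S-1}\big(\varphi(j)-2\varphi(j-1)+\varphi(j-2)\big)\,\sigma(t+1-j),
$$

where $\varphi(-1)=\varphi(-2)=0$. For $\varphi(t)=\mathrm{cas}(2\pi t/Q)$, denote the coefficients by $b_j$. They satisfy $|b_j|\le6$.

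Use one neuron for each pair $(w,j)$. Give it incoming weights $(1-j,w)/(2S^2D)$ on $I'$, and outgoing weight $\hat y_wb_j/(6\sqrt S)$ to coordinate 5. There are $DS\le m$ neurons, and $\|(1-j,w)\|\le2S$. Both matrices thus have $(2,1)$ norm at most one. The sublayer gives $\gamma=v\beta/(24S^3D)$.

In either case, scaling down the column that writes to coordinate 5 attains every $\gamma\in[0,\gamma_0]$, where

$$
\gamma_0=\frac{c_2\alpha}{S^3D}\quad(\chi=1),\qquad\gamma_0=\frac{c_2\alpha}{\sqrt D}\quad(\chi=2).
$$

Choose $c_2$ small enough that also $\gamma_0\le1/2$ and $v\gamma_0\le9$.

**II: Inserting the sign.** For a row $x$ and a linear functional $s=s(x)$, define

$$
\Phi_+=\sigma(x_3+s)+\sigma(x_4-s),\qquad\Phi_-=\sigma(x_3-s)+\sigma(x_4+s).
$$

Coordinates 3 and 4 always retain their positional values. If $|s|\le1/2$ on rows 3 and 4, then

$$
\Phi_+-\Phi_-=\begin{cases}s&\text{on row 3},\\-s&\text{on row 4},\\0&\text{on all other rows}.\end{cases} \tag{12}
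$$

Take $s=x_5$. Use these four neurons to add $\Phi_+$ to coordinate 1 and $\Phi_-$ to coordinate 2, scaling $F$ by $1/6$ and $G$ by $1/3$. Both $(2,1)$ norms are then below one, and both coordinates remain nonnegative. By (12), we obtain the configuration of Section C.1 with sign $y_i$, $p_0=1/2$ and $z_0=v\gamma/9$.

**III: Amplifying.** Reserve $\lceil36/v\rceil$ blocks for the end, and use all $T$ remaining blocks as amplifiers. Then $T\ge L-O(q^2/\alpha)$, where we read $q=1$ if $\chi=2$.

Choose the constant $c$ of Theorem 2 small and its constant $C$ large. Set $t=\lceil L-Cq^2/\alpha\rceil$. Since $S^3D=q^3Q^{q+6}$, the hypothesis gives $t\ge1$ and $(v\gamma_0/9)\Lambda(t)\ge1$. Lemma 4 yields $z_T\ge1/4$ at $\gamma=\gamma_0$, and $p_T\ge\max\{2,1/W\}$ for every $\gamma\le\gamma_0$.

The number $z_T$ is continuous in $\gamma$ and vanishes at $\gamma=0$. Fix $\gamma$ with $z_T=1/4$. Now

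$$
\xi/p_T=(1,\,-1,\,y_i/4,\,-y_i/4,\,0,\dots,0).
$$

**IV: Reading out.** In each reserved block, use (12) with $s=(x_1-x_2)/p_T$ to add $\Phi_+-\Phi_-$ to coordinate 6. The scalings of step II remain admissible because $p_T\ge2$. At the end, rows 3 and 4 hold $\lambda y_i$ in coordinate 6, where $\lambda=v\lceil36/v\rceil/72\ge1/2$. The other rows hold zero there. The head $\theta=\mathbf e_6/(2\lambda)$ outputs $y_i$.

Let column 7 of $W_{\rm dec}$ be $(\mathbf e_1-\mathbf e_2)/(2p_T)$. This reproduces (11). If $\chi=1$, also let $W_{\rm dec}$ copy $I'$ to $I$ with factor $1/\beta$. If $\chi=2$, the row holding the index is outside the loss. In both cases the loss is zero.

The columns of $W_{\rm dec}$ are orthogonal, each has norm at most $W$, and their norms sum to at most $2W\le B$. The decoder is therefore admissible. ∎

### C.3 Proof of Theorem 2

Let $N'=N$ for pre-training and $N'=N+n$ for the downstream problem. Give $D-1$ indices probability $\min\{1/D,1/(2N')\}$ each, and give the last index the remaining mass. By Lemma 5, every $y$ defines a task with both optimal risks equal to zero.

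Draw $y$ uniformly. Each of the first $D-1$ indices is absent from the training data with probability at least $1/2$. So the test index is unseen with probability at least $\frac18\min\{1,D/N'\}$. Independently, rows 3 and 4 of the test sample are both masked with probability at least $K^{-2}$.

On these two events, $y_i$ is uniform given the training data and the test input. By (11), the conditional expected reconstruction loss is at least $1/32$. The conditional expected ramp loss is at least $1/2$. Both bounds hold on average over $y$, and hence for the supremum. ∎

## D Proofs of the Corollaries

Integrating the tail bound in Theorem 1, and using $\ln\Lambda(L+C/\alpha)=O(L^2)$ from Proposition 3, gives

$$
\ln N^*\le\chi\ln\Lambda(L+C/\alpha)+O(\ln L). \tag{13}
$$

Since $\varepsilon<c$, Theorem 2 gives $N^*\ge D$ for every admissible $D$.

**Proof of Corollary 1.** The upper bound follows from (13) and Proposition 3. For the lower bound we may assume that $\alpha L$ exceeds a large constant, since otherwise the main term is $O(L)$.

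If $\chi=2$, take $D=\lfloor(c\alpha^2\Lambda(L-C/\alpha))^2\rfloor$. Proposition 3 gives the claim with error $O(L\ln(2/\alpha))$. If this $D$ is below 2, the main term is itself within that error.

If $\chi=1$, take $q=\lceil(\alpha L)^{1/3}\rceil$. By Proposition 3,

$$
Y:=\ln\frac{c\alpha^2\Lambda(L-Cq^2/\alpha)}{q^3}=L^2\ln a+O\big(Lq^2+L\ln(2/\alpha)\big).
$$

Set $Q=\lfloor e^{Y/(q+6)}\rfloor$. If $Q<2$, the main term is again within the stated error. Otherwise

$$
\ln D\ge\frac{q}{q+6}Y-q\ln2\ge L^2\ln a-O\Big(\frac{\alpha L^2}{q}+Lq^2+L\ln\frac2\alpha\Big).
$$

The choice of $q$ gives the result. ∎

**Proof of Corollary 2.** The condition says that $a^{2L}=O(\ln L)$. It is sufficient by (13), because $\ln\Lambda(L+C/\alpha)\le Ca^{2L}$.

Conversely, suppose $a^{2L}/\ln L\to\infty$ along a subsequence. Then $\alpha L\to\infty$. Keeping only the last $\lfloor1/\alpha\rfloor$ factors gives

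$$
\ln\Lambda(L-C/\alpha)\ge\lfloor1/\alpha\rfloor\ln(1+c\alpha a^{2L}).
$$

If $\alpha\le L^{-1/2}$, the right side is at least $c\min\{a^{2L},\sqrt L\}$. If $\alpha>L^{-1/2}$, then $a^{2L}\ge e^{c\sqrt L}$, and the right side is at least $c\sqrt L$ for large $L$. In both cases its ratio to $\ln L$ diverges.

Eventually $\alpha\ge1/L$. Theorem 2, with $q=1$ if $\chi=1$, then gives a superpolynomial $D$. ∎

**Proof of Corollary 3.** Use the construction for $\chi=1$ with $q=1$ and

$$
N=D=\lfloor(c\Lambda(L-C))^{1/7}\rfloor=e^{\Theta(L^2)}.
$$

Take one input per index, with a mask that hides rows 3 and 4. These inputs do not depend on $y$.

By Hoeffding's inequality and greedy packing, there are at least $e^{N/8}$ sign vectors with pairwise Hamming distance at least $N/4$. For two such vectors, step IV of Lemma 5 shows that the sixth columns of the stacked encoder outputs are at distance at least $\sqrt{N/2}$. No spectral-norm ball of radius $\sqrt N/4$ contains both outputs. ∎
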